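# A first-order resolution transition in a planar model of diffraction-limited Bayesian deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

As data improve, Bayesian inference passes from a coarse to a fine description of overlapping peaks. For finitely many peaks this is a crossover. In the plane, the Imry–Ma argument suggests that it remains a crossover in the thermodynamic limit. We prove that a sharp aperture can turn it into a first-order phase transition. Our model has one peak at each site of the square lattice, observed through an ideal circular low-pass filter in $M$ noisy channels. The spectrum of each peak is one entry of a known Gaussian random catalogue, drawn independently at each site. We assume that the prior is correct, that $M$ is large but fixed, and that the catalogue size grows with $M$ at a small exponential rate. Then the Bayes free energy density has a kink, at which the estimation error drops from nearly that of linear filtering to nearly zero. These peaks decay as $|x|^{-3/2}$, and this exponent is critical: for independent peaks with faster power-law or Gaussian tails, the free energy density is continuously differentiable.

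## I. Introduction

Data of limited quality support only a coarse description of the object behind them. Tokuda, Nagata and Okada [1] studied this for Bayesian regression with Gaussian peaks. They found numerically that the selected description changes from coarse to fine at critical values of the *fineness* $\kappa$, the number of observations times their precision. They drew a phase diagram and interpreted its boundaries as limits on indirect measurement. They also stressed that they did not take the thermodynamic limit. With finitely many peaks, the free energy of each model is smooth in $\kappa$. We ask whether a resolution limit can be a true singularity when the peaks fill an unbounded image.

Jumps of the Bayes error are well established in mean-field models [2–4]. Krzakala and Zdeborová [5] argued for such transitions on three-dimensional lattices and related them to the ideal glass transition. El Alaoui and Montanari [6] showed that, for discrete models on amenable graphs, boundary information is irrelevant for almost every amount of side information. Their result leaves room for exceptional values.

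Images, however, are two-dimensional, and observation noise is quenched disorder. In two dimensions, disorder rounds the first-order transitions of short-range systems [7, 8]. The reason is that a domain of size $r$ costs a wall energy of order $r$, and its free energy fluctuates by the same order.

The ideal low-pass filter, which is the standard model of super-resolution [9, 10], is not of short range. Its sharp edge makes a wall cost $r\log r$, as a Fermi surface does for the entanglement entropy [11]. The closest earlier result is that of Ding, Huang and Maia [12], who proved order in the planar random field Ising model with couplings $|x|^{-3}$. Three obstacles separate that result from deconvolution.

First, the coarse and fine phases are not related by a symmetry. The transition point is therefore unknown, and the flipping argument of Ding and Zhuang [13], used in [12] and axiomatized in [14], is unavailable. Second, the interaction between peaks oscillates and is not absolutely summable. Third, the wall cost beats the fluctuations only by a logarithm, so the errors must be controlled at every length scale.

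Here we overcome these obstacles for a multichannel model and prove that it has a first-order transition. To our knowledge, this is the first such proof for Bayes-optimal deconvolution in the plane. We also adapt the argument of Aizenman and Wehr [8] to show that faster decay of the peaks excludes a jump. The main proof rests on two ideas. One is to stabilize each phase by adding or removing a little information, and to show that at some $\kappa$ both amounts tend to zero. The other is that the disorder, conditioned on where the truth and a posterior sample agree, is uniformly log-concave.

## II. Statistical ensemble of overlapping peaks

Let $(w_i,U_i)$, $i\in\mathbb Z^2$, be independent and identically distributed. The parameter $w_i$ is unknown and the side information $U_i$ is known. We observe

$$
y(x)=\sqrt\kappa\,f(x)+W(x),\qquad f(x)=\sum_i\phi(x-i;w_i)\in\mathbb R^M,\qquad x\in\mathbb Z^2, \tag{1}
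$$

where $W$ is standard white Gaussian noise. We assume $\mathbb E\sum_x|\phi(x;w_0)|^2<\infty$ and subtract the known mean, so that $\mathbb E\phi=0$. Inference uses the true prior and noise level, that is, we work on the Nishimori line. For an $N\times N$ square $\Lambda$, put

$$
\mathcal F(\kappa)=\lim_{N\to\infty}N^{-2}I(w;y_\Lambda\mid U). \tag{2}
$$

The mutual information $I$ is the mean negative log marginal likelihood, measured from that of the truth. Thus $\mathcal F$ is the Bayes free energy density. The limit exists and is concave (Appendix E).

Our main example is the **catalogue model**. Site $i$ has a known catalogue $U_i=L_i$ of $q$ vectors in $\mathbb R^M$. All these vectors are independent standard Gaussians. The spectrum $w_i=a_i$ is an entry of $L_i$ with a uniformly chosen label. The peak is $\phi(x;a)=a\,\phi(x)$, where

$$
\phi(x)=\frac{k_0J_1(k_0|x|)}{2\pi|x|},\qquad 0<k_0<\pi .
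$$

This is the kernel of the projection onto the frequencies $|\xi|\le k_0$, which form a fraction $\gamma=k_0^2/4\pi$ of all frequencies. The model resembles Wyner's cellular channel [15] with random codes of fixed length.

We analyze it on the torus $\Lambda=(\mathbb Z/N\mathbb Z)^2$ with $n=N^2$ sites. There

$$
y=\sqrt\kappa\,Pa+W,
$$

where $P$ is the projection onto $|\xi|\le k_0$, and $\gamma_N:=P_{00}\to\gamma$. The free energy density is again $\mathcal F$ (Appendix E).

Let $b$ be a sample from the posterior of $a$, called a *replica*, and let $\langle\cdots\rangle$ be the posterior average. The relative error and the recovery rate are

$$
\mathcal E_N(\kappa)=\frac{\mathbb E|P(a-\langle b\rangle)|^2}{\mathbb E|Pa|^2},\qquad R_N(\kappa)=\mathbb P(b_0=a_0).
$$

The first is nonincreasing in $\kappa$ and the second is nondecreasing. By the I–MMSE relation [16], $\mathcal E_N\to2\mathcal F'/(\gamma M)$ wherever $\mathcal F$ is differentiable.

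The *coarse model* ignores the catalogues and treats $a$ as Gaussian, with density $\pi$. Its posterior density $\nu$ is Gaussian, with mean and precision

$$
\hat a=\frac{\sqrt\kappa}{1+\kappa}Py,\qquad \Omega=\Sigma^{-1}=1+\kappa P .
$$

Its relative error is $1/(1+\kappa)$, which is an upper bound on $\mathcal E_N$.

## III. Resolution transition

**Theorem 1.** *In the catalogue model, fix $0<k_0<\pi$ and $0<\kappa_0\le10^{-4}$, and let $q=\lceil(1+\kappa_0)^{\gamma M/2}\rceil$. There is $C=C(k_0,\kappa_0)$ such that, for every sufficiently large $M$, some $\kappa_c$ with $|\kappa_c-\kappa_0|\le C/M$ has the following properties. For $0<\kappa<\kappa_c$,*

$$
\liminf_{N\to\infty}\mathcal E_N\ge\frac1{1+\kappa}-CM^{-1/8},\qquad \limsup_{N\to\infty}R_N\le5\sqrt{\kappa_0}.
$$

*For $\kappa>\kappa_c$,*

$$
\limsup_{N\to\infty}\mathcal E_N\le CM^{-1/2},\qquad \liminf_{N\to\infty}R_N\ge1-9\sqrt{\kappa_0}.
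$$

*In particular, $\mathcal F$ is not differentiable at $\kappa_c$.*

Here $M$ and $q$ stay fixed as $N\to\infty$. The jump is therefore a collective effect of the image, and it depends on the tails of the peaks.

**Theorem 2.** *In the general model (1), suppose that $\mathbb E\sum_x|x|\,|\phi(x;w_0)|^2<\infty$. Then $\mathcal F$ is continuously differentiable on $(0,\infty)$.*

Theorem 2 covers Poisson fields of Gaussian peaks with unknown centres, unknown bounded widths and square-integrable amplitudes. It also covers the catalogue model, for all $M$ and $q$, once the sharp aperture is replaced by a Lipschitz transfer function. For the sharp aperture, the sum in the hypothesis diverges logarithmically.

## IV. Pinned and erased ensembles

From here through Appendix D, $N$ is a power of two, $M$ is large and $\kappa\le2\kappa_0$. Positive constants $c,C$ depend only on $k_0$ and $\kappa_0$. The symbol $o(\cdot)$ refers to $N\to\infty$ at fixed $M$, uniformly in everything else. Matrices indexed by sites act on each channel separately. Their operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We write $H$ for entropy and $\imath$ for the information density, whose mean is $I$.

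A site is *pinned* if its spectrum is revealed, and *erased* if its catalogue is withheld. For $S\subset\Lambda$, define

$$
G_+(S)=-\log\mathbb P(a_S\mid a_{S^c},y,L),\qquad G_-(S)=\imath(L_S;y).
$$

These are log partition functions on $S$, with the complement pinned or erased. In particular, $G_-(\Lambda)$ is the log Bayes factor of the catalogue model against the coarse model.

Let $\Pi$ be a known random set that contains each site independently with probability $\delta$. Pinning $\Pi$ gives the *pinned ensemble* ($+$), and erasing it gives the *erased ensemble* ($-$). Put

$$
F_\pm(S)=\mathbb E_\Pi G_\pm(S\setminus\Pi),\qquad \psi_\pm(\delta)=\frac1n\mathbb EF_\pm(\Lambda),\qquad u_\pm=-\psi_\pm' .
$$

Then $\psi_\pm(1)=0$. By Bayes' formula,

$$
\psi_-(0)=\psi_+(0)+g-\log q,\qquad g:=\tfrac12\gamma_NM\log(1+\kappa). \tag{3}
$$

Adding a site $i$ to $S$ raises $\mathbb EG_+$ by $H(a_i\mid a_{(S\cup i)^c},y,L)$, and it raises $\mathbb EG_-$ by $I(L_i;y,L_S)$. Both increments lie in $[0,CM]$ and are nondecreasing in $S$. Their means for $i=0$ and $S=\Pi^c\setminus0$ are $u_+$ and $u_-$. Hence $u_\pm$ are nonincreasing in $\delta$. By data processing, $u_+$ is nonincreasing in $\kappa$ and $u_-$ is nondecreasing in $\kappa$.

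Call the ensemble $\pm$ **stable** if

$$
(1-\delta)u_\pm(\delta)\le\epsilon:=M^{-1/2}.
$$

Let $A_0=\{i:b_i=a_i\}$ be the agreement set, and put $\chi=(1-4\sqrt\kappa)^{-1}$. The next three statements are proved in the appendices.

**Lemma 1.** *Let $y=Ka+W$ with any matrix $K$ such that $\|K\|^2\le\kappa$, and pin or erase any fixed sites. Condition on the labels of $a$ and $b$ at the sites that are not erased. Then $y$, the available catalogues, and the values of $a$ and $b$ at erased sites have an even joint density $e^{-V}$ with $\nabla^2V\ge\chi^{-1}$.*

By the Brascamp–Lieb inequality [17], their conditional covariance is at most $\chi$. So for every matrix $\Gamma$ determined by $A_0$,

$$
\begin{aligned}
\mathbb E\big[|\Gamma(a-b)|^2\mid A_0\big]&\le2\chi M\|\Gamma1_{A_0^c}\|_2^2,\\
\mathbb E\big[|\Gamma(a+b)|^2\mid A_0\big]&\le2\chi M\big(\|\Gamma\|_2^2+\|\Gamma1_{A_0}\|_2^2\big).
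\end{aligned}\tag{4}
$$

**Lemma 2.** *Let $v\in(\mathbb R^M)^\Lambda$ be fixed. In a stable pinned ensemble, $\mathbb E(v\cdot(b-a))^2\le CM^{-1/2}|v|^2$. In a stable erased ensemble, $\mathbb E(v\cdot(\langle b\rangle-\hat a))^2\le CM^{-1/8}|v|^2$.*

**Proposition 3.** *Let $\kappa\in[\kappa_0/2,2\kappa_0]$. If both ensembles are stable at the same $\delta$, then*

$$
\min_\pm\big(\psi_\pm(0)-\psi_\pm(\delta)\big)\le C\delta/M+o(1).
$$

**Proof of Theorem 1.** Let $\delta_\pm(\kappa)$ be the least $\delta$ at which the ensemble $\pm$ is stable. It is continuous in $\kappa$, because $(1-\delta)u_\pm$ is jointly continuous, and strictly decreasing in $\delta$ where it is positive. Integrating $u_\pm$ gives

$$
\epsilon\delta_\pm\le\psi_\pm(0)-\psi_\pm(\delta_\pm),\qquad 0\le\psi_\pm(0)\le\epsilon+CM\delta_\pm. \tag{5}
$$

Both ensembles are stable at $\delta=1$. Proposition 3 therefore gives $\min_\pm\psi_\pm(0)\le C/M$ for large $N$. At $\kappa=2\kappa_0$ we have $g-\log q\ge cM$. By (3) and (5), $\delta_+\le CM^{-1/2}<c\le\delta_-$ there. At $\kappa_0/2$ the roles are reversed. Hence $\delta_+=\delta_-=:\delta_N$ at some intermediate point $\kappa_N$.

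At this point, Proposition 3 and (5) give

$$
M^{-1/2}\delta_N\le C\delta_N/M+o(1).
$$

Thus $\delta_N\to0$. Pass to a subsequence with $\kappa_N\to\kappa_c$. By (3) and (5), $|g-\log q|\le\epsilon+o(1)$ at $\kappa_N$. This gives $|\kappa_c-\kappa_0|\le C/M$.

Pinning or erasing at rate $\delta_N$ changes the mutual information between $a$ and $y$, given the side information, by at most $CM\delta_Nn=o(n)$. These informations are concave in $\kappa$. So wherever $\mathcal F$ is differentiable, the relative errors of both ensembles have the same limit as $\mathcal E_N$.

For fixed $\kappa<\kappa_c$, the erased ensemble at rate $\delta_N$ is eventually stable. For fixed $\kappa\in(\kappa_c,2\kappa_0]$, the pinned one is. Summing Lemma 2 over an orthonormal basis of the band gives the two bounds on $\mathcal E_N$ at differentiability points. Monotonicity extends them to all $\kappa\ne\kappa_c$.

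Finally, (4) with $\Gamma=P$ gives $\mathcal E_N\le\chi(1-R_N)$ and $2-\mathcal E_N\le\chi(1+R_N)$. Hence

$$
1-\mathcal E_N-8\sqrt\kappa\le R_N\le1-\mathcal E_N+4\sqrt\kappa .
$$

Apply this just below and just above $\kappa_c$, and use the monotonicity of $R_N$. ∎

## V. Discussions

Theorems 1 and 2 show that the instrument can decide whether a resolution limit is a crossover or a discontinuity. The same catalogues give a jump behind a sharp aperture and a continuous error curve behind a Gaussian blur.

The transition can also be read as one of model selection. The mean log Bayes factor per site of the fine model against the coarse model has slope $\frac12\gamma M[(1+\kappa)^{-1}-\lim\mathcal E_N]$. At $\kappa_c$ this slope jumps from a small fraction of its largest possible value to nearly all of it.

The Bayes specific heat of [1] is the posterior variance of the log likelihood. Its mean per site does not diverge at this transition. Indeed, $y-\sqrt\kappa Pb$ is marginally standard Gaussian, so this mean is at most $M/2$, in analogy with Nishimori's bound [18].

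Theorem 1 is restricted to the stated model. Its proof uses many weak channels and the independence of the catalogues at different sites, and it gives no practical bound on $M$. We have not proved a transition for a single channel, for a catalogue shared by all sites, or for peaks with continuous unknown positions.

## Appendix A: Two replicas and fluctuation bounds

**Proof of Lemma 1.** Treat a pinned site as having a catalogue with one entry. Let $X$ collect the variables other than $y$, and let $L$ denote the available catalogues. The conditional density is proportional to

$$
\exp\big(-\tfrac12|X|^2-\tfrac12|y-Ka|^2-\tfrac12|y-Kb|^2\big)\big/p(y\mid L),
$$

which is even.

The denominator is a mixture of the functions $\exp(-\frac12|y-Kh|^2)$. Each entry of $h$ is a catalogue entry or an integration variable. The Hessian of the logarithm of a mixture is at least the posterior average of the Hessians of the logarithms. In a direction $(\dot X,\dot y)$ we have $|\dot a|,|\dot b|,|\dot h|\le|\dot X|$. Thus the second derivative of $V$ is at least

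$$
|\dot X|^2+|\dot y-K\dot a|^2+|\dot y-K\dot b|^2-\sup_h|\dot y-K\dot h|^2
\ge(1-\kappa)|\dot X|^2+|\dot y|^2-6\sqrt\kappa|\dot X||\dot y|.
$$

This is at least $(1-4\sqrt\kappa)(|\dot X|^2+|\dot y|^2)$. ∎

We repeatedly use the Nishimori identity: in every ensemble, $(b,y)$ has the law of $(a,y)$. In particular, $W'=y-\sqrt\kappa Pb$ is standard Gaussian. Likewise, $\rho=a-\hat a$ and $\rho'=b-\hat a$ each have the law $\mathcal N(0,\Sigma)$. The entries of $L_i$ other than $a_i$ are called *decoys*.

**Proof of Lemma 2.** In the pinned ensemble, $1-t\le-\log t$ gives $\mathbb P(b_0\ne a_0)\le(1-\delta)u_+\le\epsilon$. Lemma 1 then gives the first claim.

In the erased ensemble, put $\theta=\mathbb P(b_0=a_0)$. Suppose that site $0$ is not erased. Let $r$ be the density, relative to $\pi$, of $a_0$ given all the data except $L_0$. Put $Z=q^{-1}\sum_{h\in L_0}r(h)$, and let $Z'$ be the same sum over the decoys.

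Then $Z$ is the likelihood ratio of the true law to the law that makes $L_0$ independent of the other data. By Pinsker's inequality, these laws are at total variation distance $d\le\sqrt{u_-/2}$. The posterior mass of $a_0$ is

$$
1-Z'/Z\le(1-1/Z)_++(1-Z')_+ .
$$

The first term has mean $d$. The second has mean at most $d+1/q$, because the decoys are independent of the other data. Hence $\theta\le\sqrt{2\epsilon}+1/q\le CM^{-1/4}$.

Now let $\Phi=v\cdot\langle\rho'\rangle$, so that $\mathbb E\Phi^2=\mathbb E[\Phi\,v\cdot\rho]$. Given $y$, $\Pi$ and the decoys, $\rho$ is $\mathcal N(0,\Sigma)$, and $\Phi$ depends on it through the true catalogue entries. Gaussian integration by parts gives

$$
\mathbb E\Phi^2=\mathbb E[v\cdot\dot b]+\mathbb E\,\mathrm{Cov}\big(v\cdot\rho',\ \sqrt\kappa\,P\dot b\cdot W'\big),\qquad \dot b=1_{A_0}\Sigma v,
$$

where Cov is the posterior covariance. By translation invariance, $\mathbb E|\dot b|^2\le\theta|v|^2$. Lemma 1 gives $\mathbb E(P\dot b\cdot W')^2\le C\mathbb E|\dot b|^2$. The Cauchy–Schwarz inequality now yields $\mathbb E\Phi^2\le C\sqrt\theta|v|^2$. ∎

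We shall need estimates for fixed sets that survive a random choice of the set.

- Write $X\preceq Y$ if $\mathbb Ee^{c(X-Y)}\le1$.
- Say that $X$ has **size** $V$ if $\log\mathbb Ee^{\lambda X}\le C\lambda^2MV$ for $|\lambda|\le c$.

Both notions are preserved by conditional expectation, and by sums with a bounded number of terms. Every conditional information density is $\succeq0$, since a likelihood ratio has mean at most one. A centred quadratic form in standard Gaussians has size $V$ if its matrix has norm at most $C$ and squared Hilbert–Schmidt norm at most $CMV$.

The next lemma is a standard bound on selection bias; see [19].

**Lemma 4.** *Let $\hat k$ be any random index in a finite set. If $X_k\preceq0$ for all $k$, then $\mathbb EX_{\hat k}\le CH(\hat k)$. If $X_k$ has size $V_k$ for all $k$, then for $t\ge1$,*

$$
\mathbb EX_{\hat k}\le C\sqrt M\big(t^{-1}\mathbb EV_{\hat k}+tH(\hat k)\big).
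$$

*Proof.* Suppose $\mathbb Ee^{Y_k}\le1$ for all $k$, and let $p$ be the law of $\hat k$. Jensen's inequality gives

$$
\mathbb E[Y_{\hat k}+\log p(\hat k)]\le\log\sum_kp(k)\mathbb Ee^{Y_k}\le0 .
$$

Take $Y_k=cX_k$ for the first claim. For the second, take $Y_k=\lambda X_k-C\lambda^2MV_k$ with $\lambda=c/(t\sqrt M)$. ∎

Let $\omega_i$ consist of $a_i$, the decoys at $i$, and $W(i)$. These are independent standard Gaussian vectors. Put

$$
\sigma(S)=\|P_{SS^c}\|_2^2,\qquad \imath_S=\imath(a_S;y\mid a_{S^c}),\qquad r_S(h_S)=\nu(h_S)/\pi(h_S).
$$

With sums running over catalogue entries, we have

$$
e^{G_+(S)}=\sum_{h=a\text{ off }S}\frac{r_\Lambda(h)}{r_\Lambda(a)},\qquad e^{G_-(S)}=q^{-|S|}\sum_{h_S}r_S(h_S). \tag{6}
$$

**Lemma 5.** *(a) $F_\pm(S)-\mathbb E[F_\pm(S)\mid\omega_S]$ has size $\sigma(S)$.*

*(b) Let $X_S^\pm=\mathbb E[F_\pm(\Lambda)\mid\omega_S]-\mathbb EF_\pm(\Lambda)$ and $X_S^0=\imath_S-\mathbb E\imath_S$. For each of these processes and $S\subset S'$, the increment $X_{S'}-X_S$ has size $|S'\setminus S|$.*

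*Proof.* The Maurey–Pisier inequality [20] states that

$$
\mathbb E\exp\big(\lambda(\Phi-\mathbb E[\Phi\mid\omega_{D^c}])\big)\le\mathbb E\exp\big(\tfrac{\pi^2}8\lambda^2|\nabla_{\omega_D}\Phi|^2\big).
$$

Suppose that $|\nabla_{\omega_D}\Phi|^2$ is at most a sum of boundedly many terms $\langle|\Gamma Z|^2\rangle$. Suppose also that each $Z$ is marginally centred Gaussian with covariance at most $C$, that $\|\Gamma\|\le C$, and that $\|\Gamma\|_2^2\le CV$. Then the inequalities of Jensen and Hölder show that $\Phi-\mathbb E[\Phi\mid\omega_{D^c}]$ has size $V$. By Jensen's inequality we may also fix $\Pi$.

For (a), put $T=S\setminus\Pi$ and $D=S^c$. The summands of $e^{G_+(T)}$ are

$$
\exp\big(\sqrt\kappa\,W\cdot P(h-a)-\tfrac\kappa2|P(h-a)|^2\big).
$$

So the gradient is $\sqrt\kappa P_{S^cS}\langle b-a\rangle_S$.

The function $G_-(T)$ depends on $\omega_D$ only through $\hat a_T$, where $\hat a=P(\kappa a+\sqrt\kappa W)/(1+\kappa)$. Its gradient therefore consists of two bounded multiples of $P_{S^cT}(\Sigma_{TT})^{-1}\langle\rho'_T\rangle$. Both cases have the required form with $V=\sigma(S)$.

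For (b), put $D=S'\setminus S$. Up to a constant, $G_\pm(\Pi^c)$ is the log marginal likelihood of the ensemble, plus $|W|^2/2$ for the sign $+$, or minus $\log p(y)$ for the sign $-$. Differentiating through $y$ and through the catalogue entries bounds the squared gradient by

$$
C\big\langle|W'_D|^2+|(PW')_D|^2+|W_D|^2+|y_D|^2+|(Py)_D|^2\big\rangle .
$$

So $F_\pm(\Lambda)-\mathbb E[F_\pm(\Lambda)\mid\omega_{D^c}]$ has size $|D|$. Its conditional expectation given $\omega_{S'}$ is $X_{S'}^\pm-X_S^\pm$.

Finally, $\imath_{S'}-\imath_S=\imath(a_D;y\mid a_{S'^c})$ is a Gaussian information density. After centring, it equals $\frac12\sum_{j\le M|D|}t_j(\zeta_j^2-\zeta_j'^2)$. Here $t_j\in[0,1)$ are canonical correlations and $\zeta_j,\zeta'_j$ are independent standard Gaussians. It therefore has size $|D|$. ∎

## Appendix B: Geometry of domain walls

Using the distance on the torus, define the nonlocal perimeter

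$$
\mathrm{Per}(S)=\sum_{i\in S,\,j\notin S}|i-j|^{-3}\le Cn .
$$

Let $\lambda_j$ be the eigenvalues of $P1_SP$ on the band. Then $\sum\lambda_j=\gamma_N|S|$. The nonzero singular values of both $P_{SS^c}$ and $(1-P)1_SP$ are the nonzero numbers $\sqrt{\lambda_j(1-\lambda_j)}$. Below, $m$ and $r$ run over powers of two.

**Lemma 6.** *For disjoint sets $S$ and $T$,*

$$
\|P_{ST}\|_2^2\le C\sum_{i\in S,\,j\in T}|i-j|^{-3}+o(n), \tag{7}
$$

$$
c\,\mathrm{Per}(S)-o(n)\le\sigma(S)\le\|P_{SS^c}\|_1\le C\,\mathrm{Per}(S). \tag{8}
$$

*Proof.* The kernel of $P$ converges to $\phi$ pointwise, and its $\ell^2$ norm converges to that of $\phi$. So it converges in $\ell^2$. Since $|\phi(x)|\le C|x|^{-3/2}$, (7) follows.

For $\xi\in[-\pi,\pi]^2$, the band and its translate by $\xi$ differ in at least $cn|\xi|-CN$ frequencies. Therefore

$$
2\sigma(S)=\|[P,1_S]\|_2^2\ge\frac cn\sum_\xi|\xi|\,|\hat1_S(\xi)|^2-CN .
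$$

We also have $\sum_{x\ne0}|x|^{-3}|1-e^{i\xi\cdot x}|^2\le C|\xi|$. Parseval's identity gives the lower bound in (8).

The upper bound follows the Besov-space argument for trace-class Hankel operators [21]. Take a smooth function $\eta$, supported in the unit disc, with $\eta(0)=1$. Let $h_m$ be the image of $1_S$ under the Fourier multiplier $\eta(m\xi)$ for $1\le m\le N$. Put $h_{1/2}=1_S$ and $d_m=h_{m/2}-h_m$. Then $h_N$ is constant, and

$$
\sum_x|d_m(x)|\le C\sum_xm^{-2}(1+|x|/m)^{-4}\,|S\triangle(S+x)| .
$$

The spectrum of $d_m$ lies in $|\xi|\le5/m$. Let $E_m$ be the projection onto the frequencies within $5/m$ of the band edge. Its diagonal entries are at most $C/m$, and $(1-P)d_mP=(1-P)E_md_mE_mP$. Expanding multiplication by $d_m$ into rank-one terms gives

$$
\|(1-P)d_mP\|_1\le\frac Cm\sum_x|d_m(x)| .
$$

Now sum over $m$, using $\sum_mm^{-3}(1+|x|/m)^{-4}\le C|x|^{-3}$. ∎

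We next remove the small droplets from $A_0$, using multiscale contours in the manner of Fröhlich and Spencer [22].

Regard the boundary $\partial S$ of a set as an even subgraph of the dual lattice. A connected component with $s<N$ edges is the boundary of a set of at most $s^2/16$ sites, all within distance $s$ of it. *Removing* the component means taking the symmetric difference of $S$ with that set.

Start with the components of $\partial A_0$ as clusters. In a fixed order, merge two clusters whenever

$$
\mathrm{dist}(\mathcal C,\mathcal C')\le M\min(|\mathcal C|,|\mathcal C'|)^2,
$$

where $|\mathcal C|$ counts edges. Continue until no merger is possible. Then remove all clusters with fewer than $N^{1/3}$ edges. Call the resulting set $A$, and put $B=A^c$.

**Lemma 7.** *(a) For every $A_0$,*

$$
|A\triangle A_0|\le\frac{Cn}{M^2},\qquad \|P_{A\setminus A_0,B}\|_2^2+\|P_{A,B\cap A_0}\|_2^2\le\frac C{M^2}\mathrm{Per}(A)+o(n).
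$$

*(b) For any random $A_0$, we have $H(A)\le C\log M\,\mathbb E\mathrm{Per}(A)+o(n)$. Suppose that $X_\emptyset=0$ and that $X_{S'}-X_S$ has size $|S'\setminus S|$ for $S\subset S'$. Then*

$$
\max(\mathbb EX_A,\mathbb EX_B)\le C\sqrt M\log M\;\mathbb E\mathrm{Per}(A)+o(n).
$$

Part (b) is a chaining bound of the kind introduced by Fisher, Fröhlich and Spencer [23] and developed for this perimeter in [12].

*Proof of (a).* Let $D(i)$ be the sum of $|i-j|^{-3}$ over the sites $j$ on the other side of $\partial A$ from $i$. Then $\sum_iD(i)=2\mathrm{Per}(A)$.

Consider the removed clusters with between $s$ and $2s$ edges. Each changes at most $s^2$ sites. Among these sites, choose one at which $D$ is largest. Since no further merger was possible, the balls of radius $Ms^2/4$ around the chosen sites are disjoint, and their centres are at distance at least $Ms^2/2$ from $\partial A$. So $D$ varies by a bounded factor on each ball.

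The sum of $D$ over the sites changed by these clusters is therefore at most $Cs^2(Ms^2)^{-2}\mathrm{Per}(A)$. Sum over dyadic $s$ and apply (7). Replacing $D$ by $1$ gives the volume bound.

*Proof of (b).* Let $N_r(S)$ be the number of dyadic squares of side $r$ on which $1_S$ is not constant. We first show that

$$
N_r(A)\le C|\partial A|\min\{1,(M/r)^{1/3}\}. \tag{9}
$$

For $M\le r\le N$, put $k=\lfloor(r/M)^{1/3}\rfloor$. Link two edges of a retained cluster if their distance is at most $Mk^2$. A linked component with fewer than $k$ edges could never have merged with the rest of its cluster, so no such component exists. Thus every edge of $\partial A$ has at least $k$ edges of $\partial A$ within distance $Cr$. This proves (9).

Next define

$$
\ell(m)=\min_S\big(|\partial S|+|S\triangle A|/m\big).
$$

This function is nonincreasing. For $m\le N$, test it with the union of the dyadic $m$-squares in which $A$ has the majority. Two adjacent squares with different majorities contain at least $m^4/4$ pairs of $A\times B$. Within a square $Q$, the minority has at most $2|A\cap Q||B\cap Q|/m^2$ sites. Hence

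$$
\ell(m)\le Cm^{-3}\#\{(i,j)\in A\times B:|i-j|\le3m\}.
$$

We also have $\ell(m)\le n/m$. It follows that

$$
\sum_m\ell(m)\le C\,\mathrm{Per}(A)+o(n). \tag{10}
$$

For $m\le N$, fix a minimizer $S_m$ and let $c_m$ be the number of components of $\partial S_m$. No component has fewer than $m$ edges, since removing it would improve $S_m$. So $mc_m\le\ell(m)$.

Consider the components whose length is below $N$ and lies in $[2^jm,2^{j+1}m)$. Removing all of them gives a test set for $\ell(2^{j+1}m)$. It shows that their total length is at most $2(\ell(m)-\ell(2^{j+1}m))$. Consequently,

$$
mc_m\le N+2\sum_{j\ge0}2^{-j}\big(\ell(m)-\ell(2^{j+1}m)\big),
$$

where the first term accounts for the components of length at least $N$. Summation by parts and (10) give

$$
\sum_{m\le N}mc_m\log m\le C\,\mathrm{Per}(A)+o(n). \tag{11}
$$

For $2\le m\le N$, we build an approximation $A^m$ of $A$. Starting from $\Lambda$, subdivide a dyadic square as long as its side exceeds $m$ and both $1_A$ and $1_{S_m}$ are nonconstant on it. On each final square, let $1_{A^m}$ equal $1_A$ if that is constant, otherwise $1_{S_m}$ if that is constant, and otherwise $0$. Since $N_r(S_m)\le C(\ell(m)/r+c_m)$,

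$$
|A^m\triangle A|\le|S_m\triangle A|+m^2N_m(S_m)\le Cm\,\ell(m).
$$

The number of subdivisions is $t_m\le\sum_{r>m}\min(N_r(A),N_r(S_m))$. Using (9) for $r>Mm^6$ gives

$$
t_m\le C\big(\ell(m)/m+c_m\log(Mm)+|\partial A|/m^2\big).
$$

Put $A^1=A$. By (9), this set needs $t_1\le C|\partial A|\log M$ subdivisions.

A labelled tree with $t$ subdivisions has a prefix code of length at most $C(t+1)$. So $H(A^m)\le C(\mathbb Et_m+1)$, which proves the entropy bound. By (10) and (11),

$$
\sum_mmH(A^m)\le C\log M\;\mathbb E\mathrm{Per}(A)+o(n).
$$

For arbitrary sets, $X_S-X_{S'}$ has size $|S\triangle S'|$, as one sees by passing through $S\cup S'$. Apply Lemma 4 to the random pair $(A^m,A^{2m})$ with $t=m$, and sum over $m<N$. The last set $A^N$ is $\emptyset$ or $\Lambda$, and $\mathbb E|X_\Lambda|=o(n)$. Taking complements gives the bound for $B$. ∎

## Appendix C: Stability of the two phases

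**Lemma 8.** *If the ensemble $\pm$ is stable, then for every fixed $S$,*

$$
\mathbb E[F_\pm(\Lambda)-F_\pm(S)-F_\pm(S^c)]\le CM^{15/16}\mathrm{Per}(S).
$$

*Proof.* In the pinned ensemble put $e=b-a$. By (6),

$$
\exp\big(G_+(S\setminus\Pi)+G_+(S^c\setminus\Pi)-G_+(\Pi^c)\big)=\big\langle\exp(\kappa\,e_S\cdot P_{SS^c}e_{S^c})\big\rangle .
$$

By Jensen's inequality, the mean in the lemma is at most $\kappa|\mathbb E\,e_S\cdot P_{SS^c}e_{S^c}|$. A singular value decomposition and Lemma 2 bound this by $CM^{1/2}\|P_{SS^c}\|_1$. Now use (8).

In the erased ensemble, condition on $\Pi$ and let $L$ denote the available catalogues. Put $t=M^{-1/8}$. Split the band into the spectral subspaces $V_1,V_2,V_0$ of $P1_SP$ on which $\lambda_j>1-t$, $\lambda_j<t$ and $t\le\lambda_j\le1-t$, respectively. By (8),

$$
\dim V_0\le Ct^{-1/2}\mathrm{Per}(S),\qquad \Delta:=\sum_{V_1}(1-\lambda_j)+\sum_{V_2}\lambda_j\le Ct^{1/2}\mathrm{Per}(S).
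$$

The corresponding components $y_1,y_2,y_0$ of $y$ are marginally independent Gaussians. The part of $y$ outside the band is pure noise. Hence

$$
I(L;y)=I(L;y_1)+I(L;y_2)+I(y_1;y_2\mid L)+I(L;y_0\mid y_1,y_2). \tag{12}
$$

Since the sites are independent,

$$
I(L;y_1)\le I(L_S;y_1)+I(a_{S^c};y_1\mid a_S)\le I(L_S;y)+\kappa M\Delta/2 .
$$

The same bound holds for $y_2$, with $S^c$ in place of $S$.

For the third term, consider the law in which $a_{S^c}$ is omitted from $y_1$ and $a_S$ is omitted from $y_2$. It makes $y_1$ and $y_2$ independent given $L$. The relative entropy of the true law with respect to it is $\kappa M\Delta/2$, and this bounds the third term.

For the last term, we use the Gaussian logarithmic Sobolev inequality [24]. It bounds relative entropy with respect to $\mathcal N(0,(1+\kappa)1)$ by $(1+\kappa)/2$ times the relative Fisher information. We have

$$
\nabla_y\log\frac{p(y\mid L)}{p(y)}=\sqrt\kappa\,P\langle\rho'\rangle .
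$$

After averaging over $\Pi$, Lemma 2 therefore bounds the last term of (12) by $CM^{7/8}\dim V_0$. All the error terms are at most $CM^{15/16}\mathrm{Per}(S)$. ∎

The next lemma takes the place of a flipping argument. It compares a phase on a random region with the same phase on the whole torus.

**Lemma 9.** *Let $A,B$ be the random sets of Lemma 7. If both ensembles are stable, then*

$$
\mathbb E[F_+(A)+F_-(B)]\le\psi_+(\delta)\mathbb E|A|+\psi_-(\delta)\mathbb E|B|+CM^{15/16}\mathbb E\mathrm{Per}(A)+o(n).
$$

*Proof.* We drop the sign. For fixed $S$,

$$
\begin{aligned}
F(S)={}&\big(F(S)-\mathbb E[F(S)\mid\omega_S]\big)-\big(\mathbb E[F(S^c)\mid\omega_S]-\mathbb EF(S^c)\big)\\
&+\mathbb E[F(S)+F(S^c)-F(\Lambda)\mid\omega_S]+X_S+\mathbb E[F(\Lambda)-F(S^c)].
\end{aligned}
$$

The first term has size $\sigma(S)$ by Lemma 5(a). So does the second, since it is the conditional expectation of $F(S^c)-\mathbb E[F(S^c)\mid\omega_{S^c}]$ given $\omega_S$.

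The third term is $\preceq0$. Indeed, for disjoint $S,T$, the quantity $G(S\cup T)-G(S)-G(T)$ is a conditional information density. It equals $\imath(a_S;a_T\mid a_{(S\cup T)^c},y,L)$ for the sign $+$, and $\imath(L_S;L_T\mid y)$ for the sign $-$.

By Lemma 8, the last term is at most $\mathbb EF(S)+CM^{15/16}\mathrm{Per}(S)$. We claim that $\mathbb EF(S)\le\psi(\delta)|S|$. Order the sites, and let $d_i$ be the increment of $\mathbb EF$ when $i$ is added to all earlier sites. Increments grow with the set, so $\mathbb EF(S)\le\sum_{i\in S}d_i$. Averaging over the translates of $S$ proves the claim.

Now substitute $A$ or $B$ for $S$. Apply Lemma 4 to the first three terms, and Lemmas 5(b) and 7(b) to $X_S$. ∎

## Appendix D: Derivation of Proposition 3

In this appendix, $b$ is a replica of the original model, with no pinning or erasure. The sets $A,B$ are built from its agreement set $A_0$, and $e=b-a$. Put

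$$
\mathcal W=\mathbb E\mathrm{Per}(A).
$$

**Step 1: Factorization of the weight.** For fixed $A$, define

$$
\Gamma=-\kappa\,\Omega_{AA}^{-1/2}P_{AB},\qquad s=\Gamma\rho_B,\qquad s'=\Gamma\rho'_B,\qquad z=\Omega_{AA}^{1/2}\rho_A-s .
$$

Then $z$ is standard Gaussian and independent of $y$, $a_B$ and all decoys. Moreover,

$$
\log\frac{\nu(a_A\mid b_B)}{\nu(a_A\mid a_B)}=z\cdot(s'-s)-\tfrac12|s'-s|^2 .
$$

Since $\log r_\Lambda$ is quadratic with Hessian $-\kappa P$, we obtain the identity

$$
q^{-n}r_\Lambda(b)=\frac{r_\Lambda(b_A,a_B)}{r_\Lambda(a)}\cdot\Big[q^{-|B|}r_B(b_B)e^{z\cdot s'-|s'|^2/2}\Big]\cdot e^{\imath_A-|A|\log q+\Xi}, \tag{13}
$$

where

$$
\Xi=-\kappa\,e_A\cdot P_{AB}e_B-z\cdot s+\tfrac12|s+s'|^2-|s|^2-\tfrac12|s'|^2 .
$$

**Step 2: Comparison with the two ensembles.** Draw $\Pi$ independently, and set

$$
T=\Pi\cap(A\triangle A_0),\qquad S_+=A\setminus(\Pi\setminus T),\qquad S_-=B\setminus(\Pi\setminus T).
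$$

The replica equals the truth on $A\setminus S_+$, and it is a decoy on $B\setminus S_-$. Lemma 7(a) and the subadditivity and concavity of entropy give

$$
M\,\mathbb E|T|+H(T\mid\Pi)\le Cn\delta/M .
$$

Fix $(A,T,\Pi)$ and sum the factors of (13) under these constraints. By (6), the first factor sums to $e^{G_+(S_+)}$. Let $Y$ be the sum of the second factor. Average first over $z$, and then over the decoys in $B\setminus S_-$. This gives $\mathbb E[Ye^{-G_-(S_-)}]\le1$, so $\log Y\preceq G_-(S_-)$.

For disjoint $S,D$ we also have

$$
G_\pm(S\cup D)-G_\pm(S)\preceq CM|D| .
$$

For the sign $+$, the difference is minus the log conditional probability of $a_D$, which takes $q^{|D|}$ values. For the sign $-$, it is $\imath(L_D;y,L_S)$. Enlarging both arguments can only increase an information density in the order $\preceq$, since the exponential of the reverse difference has mean one. Hence

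$$
\imath(L_D;y,L_S)\preceq\imath(L_D,a_D;\,y,L_S,a_{D^c})=\imath_D\preceq CM|D|,
$$

where the last step uses Lemma 5(b).

The Gibbs variational principle gives

$$
\mathbb EG_-(\Lambda)=\mathbb E\log[q^{-n}r_\Lambda(b)]+H(b\mid\omega),
$$

and we have

$$
H(b\mid\omega)\le H(A,T\mid\Pi)+H(b\mid\omega,\Pi,A,T).
$$

The last entropy, plus the mean logarithm of the first two factors of (13), is at most $\mathbb E[G_+(S_+)+\log Y]$. Apply Lemma 4 to the index $(A,T)$, conditionally on $\Pi$. Since $\Pi$ is independent of $(\omega,A)$, we get

$$
n\psi_-(0)\le\mathbb E\big[F_+(A)+F_-(B)+\imath_A-|A|\log q+\Xi\big]+CH(A)+Cn\delta/M. \tag{14}
$$

**Step 3: The interaction of errors across the wall.** We show that

$$
|\mathbb E\,e_A\cdot P_{AB}e_B|\le C\mathcal W+o(n). \tag{15}
$$

For fixed $A$, let $\tilde{\mathbb P}_A$ be the two-replica law of the model in which $K=\sqrt\kappa P$ is replaced by $\tilde K=K_{AA}\oplus K_{BB}$. Then

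$$
\log\frac{d\mathbb P}{d\tilde{\mathbb P}_A}=\log\frac{p(y\mid a)}{\tilde p(y\mid a)}+\log\frac{p(y\mid b)}{\tilde p(y\mid b)}+\log\frac{\tilde p(y\mid L)}{p(y\mid L)} .
$$

The last term is $\preceq0$. Each of the first two has the law of $W\cdot(K-\tilde K)a+\frac12|(K-\tilde K)a|^2$, which is $\preceq CM\sigma(A)$.

Now condition on the two label configurations, which determine $A$. Let $D$ be the relative entropy between the conditional laws under $\mathbb P$ and $\tilde{\mathbb P}_A$. Conditioning adds the log ratio of the label probabilities under $\tilde{\mathbb P}_A$ and $\mathbb P$, and this is again $\preceq0$. Lemmas 4, 6 and 7 give

$$
\mathbb ED\le CM\mathcal W+o(n).
$$

Lemma 1 applies to both conditional laws. Talagrand's inequality [25] states that a law with $\nabla^2V\ge\chi^{-1}$ can be coupled to any law of relative entropy $D$ with mean squared distance at most $2\chi D$. So we can couple $e$ to a copy $\tilde e$ from the second law, with $\mathbb E|e-\tilde e|^2\le C\mathbb ED$.

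The second law is invariant under changing the sign of all variables on $A$. Hence $\mathbb E\,\tilde e_A\cdot P_{AB}\tilde e_B=0$. Both $e_A$ and $\tilde e_A$ are supported on $E=A\setminus A_0$. Therefore

$$
|e_A\cdot P_{AB}e_B-\tilde e_A\cdot P_{AB}\tilde e_B|\le|e-\tilde e|\,\big(|P_{EB}e_B|+|P_{BE}\tilde e_E|\big).
$$

By (4) and Lemma 7(a), the last factor has second moment at most $C\mathcal W/M+o(n)$. The Cauchy–Schwarz inequality gives (15).

**Step 4: The wall tension.** For fixed $A$, the variables $z\cdot s$, $|s|^2-\mathbb E|s|^2$ and $|s'|^2-\mathbb E|s'|^2$ are Gaussian quadratic forms of size $\sigma(A)$. Also,

$$
\mathbb E|s|^2=\mathbb E|s'|^2=M\,\mathrm{tr}(\Gamma\Sigma_{BB}\Gamma^{\mathsf T})\ge\frac{M\kappa^2\sigma(A)}{(1+\kappa)^2}.
$$

For $0\le\lambda\le1$, we have $\log(1+\kappa\lambda)\le\lambda\log(1+\kappa)+\frac12\kappa^2\lambda(1-\lambda)$. So, again for fixed $A$,

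$$
\mathbb E\imath_A=\frac M2\sum_j\log(1+\kappa\lambda_j)\le g|A|+\frac14M\kappa^2\sigma(A).
$$

By Lemmas 4, 5(b) and 7(b), passing to the random set $A$ in these terms costs at most $C\sqrt M\log M\,\mathcal W+o(n)$.

The remaining term involves both replicas. We have $s+s'=\Gamma(a+b-2\hat a)_B$, so Lemma 1 gives

$$
\tfrac12\mathbb E\big[|s+s'|^2\mid A_0\big]\le\chi M\kappa^2\big((1+2\kappa)\sigma(A)+\|P_{A,B\cap A_0}\|_2^2\big).
$$

For $\kappa\le2\cdot10^{-4}$, the total coefficient of $M\kappa^2\sigma(A)$ is

$$
\frac14+\chi(1+2\kappa)-\frac3{2(1+\kappa)^2}\le-\frac16 .
$$

Now use (8), (15), Lemma 7(a) and $\kappa\ge\kappa_0/2$. For large $M$ we obtain

$$
\mathbb E[\imath_A+\Xi]\le g\,\mathbb E|A|-cM\mathcal W+o(n). \tag{16}
$$

**Step 5: Conclusion.** Insert (16) and Lemma 9 into (14). For large $M$, the gain $cM\mathcal W$ absorbs $CM^{15/16}\mathcal W$ and $CH(A)$, up to $o(n)$. Thus

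$$
n\psi_-(0)\le\big(\psi_+(\delta)+g-\log q\big)\mathbb E|A|+\psi_-(\delta)\mathbb E|B|+Cn\delta/M+o(n).
$$

By (3), this says that a convex combination of the two numbers $\psi_\pm(0)-\psi_\pm(\delta)$ is at most $C\delta/M+o(1)$. ∎

## Appendix E: Thermodynamic limit and rounding

We return to the general model (1), with $\Lambda$ an $N\times N$ square in $\mathbb Z^2$. Constants may now depend on the model and on $\kappa$.

**Existence of the limit.** Let $z$ be the restriction to $\Lambda^c$ of the sum of the peaks with $i\in\Lambda$. Then

$$
\mathbb E|z|^2\le CN\,\mathbb E\sum_x\min(|x|,N)\,|\phi(x;w_0)|^2=o(N^2). \tag{17}
$$

The part of the outside peaks that falls in $\Lambda$ has the same second moment. Define

$$
\imath^-=\imath(w;y_\Lambda\mid U),\qquad \imath^0=\imath(w_\Lambda;y_\Lambda\mid w_{\Lambda^c},U),\qquad \imath^+=\imath(w_\Lambda;y\mid w_{\Lambda^c},U).
$$

By the chain rule, the differences $J^\pm=\imath^\pm-\imath^0$ are

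$$
J^-=\imath(w_{\Lambda^c};y_\Lambda\mid U),\qquad J^+=\imath(w_\Lambda;y_{\Lambda^c}\mid y_\Lambda,w_{\Lambda^c},U).
$$

A Gaussian channel carries at most half its signal energy in information. So $0\le\mathbb EJ^\pm\le\frac\kappa2\mathbb E|z|^2$.

Let $f_\Lambda^-=\mathbb E[f\mid y_\Lambda,U]$ and $f_\Lambda^+=\mathbb E[f\mid y,w_{\Lambda^c},U]$. Let $m_N^\pm$ be their mean squared errors per site of $\Lambda$. By martingale convergence, these estimators converge in $L^2$ at each site, as $\Lambda\uparrow\mathbb Z^2$, to stationary fields $f^\pm$ with errors $m^\pm$. Thus

$$
m_N^+\le m^+\le m^-\le m_N^-,\qquad m_N^\pm\to m^\pm .
$$

Each $m_N^\pm$ is continuous and nonincreasing in $\kappa$. Hence $m^-$ is left-continuous and $m^+$ is right-continuous.

The I–MMSE relation [16] says that the derivative of the mutual information in $\kappa$ is half the minimum mean squared error of the signal. Together with (17), it shows that $\mathbb E\imath^-$, $\mathbb E\imath^0$ and $\mathbb E\imath^+$, divided by $N^2$, have the common limit

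$$
\mathcal F(\kappa)=\frac12\int_0^\kappa m^-=\frac12\int_0^\kappa m^+ .
$$

So $\mathcal F$ is concave, and $m^\pm(\kappa)=2\mathcal F'(\kappa\pm)$.

In the catalogue model, $\imath^0$ corresponds to the matrix $(\phi(i-j))_{i,j\in\Lambda}$. By the $\ell^2$ convergence used in Lemma 6, it differs from $P$ by $o(N)$ in Hilbert–Schmidt norm. The derivative of $I(a;Ka+W\mid L)$ in a direction $\dot K$ is $\mathbb E[K(a-\langle b\rangle)\cdot\dot K(a-\langle b\rangle)]$ [26]. Its absolute value is at most $M\|K\|_2\|\dot K\|_2$. Hence the torus has the same limit $\mathcal F$.

**Proof of Theorem 2.** We follow the idea of [8]. Suppose that $m^->m^+$ at some $\kappa>0$, and put $J=\imath^--\imath^+=J^--J^+$.

We first show that, for some constant $C_1$,

$$
\mathbb P(J\le C_1N)\ge\tfrac12\quad\text{for large }N,\qquad \mathbb P(J\ge-C_1N)\to1. \tag{18}
$$

By hypothesis and (17), $\mathbb EJ^\pm=O(N)$. Also $\mathbb Ee^{-J^\pm}\le1$. Markov's inequality gives the first claim.

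For the second claim, it suffices to bound $J^+$ from above. Comparison with the law in which $z$ is omitted gives

$$
\mathbb E\exp\big(J^+-\tfrac\kappa2|z|^2-\sqrt\kappa\,z\cdot W\big)\le1 .
$$

So we need $|z|^2\le CN$ with probability tending to one.

Split $\phi$ into two centred parts. Choose the first bounded and finitely supported, and the second with moment $\mathbb E\sum_x|x||\phi(x)|^2$ at most $\eta<1$. For the first part, $|z|^2$ is a sum of $O(N)$ bounded terms with finite-range dependence. It therefore concentrates around its mean, which is at most $CN$ with $C$ independent of $\eta$. For the second part, $\mathbb P(|z|^2>N)\le C\eta$. Letting $\eta\to0$ proves (18).

Now replace $W$ by $W-(t/N)f1_\Lambda$, and write $J_t$ for the resulting value of $J$. Differentiation gives

$$
\frac{dJ_t}{dt}=-\sqrt\kappa\,ND_t,\qquad D_t=N^{-2}\sum_{x\in\Lambda}\big(f_\Lambda^+(x)-f_\Lambda^-(x)\big)\cdot f(x),
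$$

where the estimators are evaluated at the shifted noise.

By orthogonality of conditional expectations,

$$
\mathbb E|(f_\Lambda^\pm-f^\pm)1_\Lambda|^2=N^2|m_N^\pm-m^\pm|=o(N^2).
$$

The ergodic theorem then gives $D_0\to m^--m^+$ in probability.

Restrict to the event $|f1_\Lambda|^2\le(\mathbb E|f(0)|^2+1)N^2$. Its probability tends to one, and it does not involve $W$. On this event, $D_0$ is bounded in $L^2$, so it converges in $L^{3/2}$. On the same event, the likelihood ratio of the shifted noise is bounded in $L^3$, uniformly for bounded $t$.

Hölder's inequality now has two consequences. First, $\mathbb P(J_t\ge-C_1N)\to1$ for every fixed $t$. Second, on this event $D_t\to m^--m^+$ in $L^1$, uniformly for bounded $t$. Integrating gives

$$
(J_t-J)/N\to-t\sqrt\kappa\,(m^--m^+)\quad\text{in probability}.
$$

For large $t$, these two statements contradict the first claim of (18). So $m^-=m^+$ everywhere, and the concave function $\mathcal F$ is continuously differentiable. ∎
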